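# Linear Propagation Is Nearly Bayes Optimal on Every Homophilic Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph neural networks (GNNs) often classify nodes about as well as non-linear ones. Wei, Yin, Jia, Benson and Li explained this for one round of propagation on a two-class random graph. We prove that it holds on every graph, for any number of classes, and against classifiers of unlimited depth. We model homophily by a ferromagnetic Potts prior on an arbitrary weighted graph. For all homophily strengths outside a small exceptional set, linear propagation comes within $\varepsilon$ of the Bayes risk once its signal is increased by a factor $\mathrm{poly}(1/\varepsilon)$ that does not depend on the graph. The competitor may even use an arbitrary observation of the same information content, such as adaptively queried labels. When both sides see the same attributes, the benefit of non-linearity, averaged over $T$ logarithmic scales of signal strength, is $O(\log T/T)$, and this rate is sharp. Linear and optimal classifiers also have the same thresholds for weak and for almost exact recovery. Homophily is necessary: on heterophilic graphs with $n$ nodes, non-linearity can be worth a factor of $n/\log^3 n$ in signal.

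## 1 Introduction

A GNN classifies a node by propagating attributes along edges and applying non-linear activations in between. On many homophilic benchmarks, the activations in the propagation can be removed at almost no cost [1, 2, 3]. Wei et al. [4] studied this through Bayesian inference in the contextual stochastic block model (CSBM). They found that the one-hop maximum-a-posteriori rule is a ReLU network. They also found that its signal-to-noise ratio has the same order as that of a linear rule, unless the attributes are very informative.

Their analysis concerns one hop, two classes and a random graph. Networks used in practice have short cycles, hubs and geometry, and a deep model can exploit all of these. There is good reason to expect a large gain from doing so. An error-correcting code can be decoded perfectly at noise levels where linear estimates are useless. Even on a tree with five classes, non-linear rules can recover the root label when linear rules cannot [5]. This leaves the general question open: *on an arbitrary graph, how much better than linear propagation can any classifier be?*

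We answer this question for labels that follow a Potts model. This is the prior obtained by applying the edge likelihood of [4] to every edge of a given graph. Our conclusions, stated informally, are as follows.

- Under homophily, non-linearity is worth at most a constant factor in signal. The constant depends on the target accuracy and not on the graph (Thm. 1). In particular, linear propagation from $O(k\log q)$ random labels nearly matches every algorithm that adaptively queries $k$ labels, where $q$ is the number of classes.
- With equal attributes, non-linearity can help substantially at only a few scales of signal strength. We determine the order of its largest possible average benefit (Thm. 2).
- Linear propagation achieves weak recovery, or almost exact recovery, exactly when the Bayes classifier does (Thm. 3).
- All of this fails under heterophily, already for two classes (Thm. 4). The symmetry between homophily and heterophily found in [4] does not survive on graphs with cycles.

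The first three conclusions hold for most values of the homophily strength, in a quantitative sense specified in the theorems.

### 1.1 More Related Works

Earlier comparisons of linear and optimal GNNs mostly assume a random graph. Besides [4], they include the locally optimal architecture of Baranwal et al. [6] and the study of depth in [7]. Duranthon and Zdeborová [8] predict by statistical physics methods that deep linear convolution can approach the Bayes risk of the CSBM. Optimality of non-linear belief propagation is known for two symmetric classes on locally tree-like graphs [9]. On arbitrary trees with two classes, Evans et al. [10] showed that linear estimates of the root succeed down to the reconstruction threshold.

Beyond trees, El Alaoui and Montanari [11] proved that non-linear local algorithms are optimal for a related class of problems on amenable graphs. Jia and Benson [12] derived linear propagation from a Gaussian model, in which the posterior mean is automatically linear. Cesa-Bianchi et al. [13] predict along random spanning trees and bound the number of mistakes by a cut size. We are not aware of an earlier comparison of linear propagation with the Bayes risk for discrete labels on arbitrary graphs.

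Our proof uses the random-cluster representation [14] and the percolation idea of sprinkling. Its main tool, Lemma 1, builds on two known devices. One is the entropic proof of the four functions theorem by sequential coupling [15]. The other is the representation of entropy through logistic or Gumbel perturbations [16, 17]. Lemma 2 adapts a classical inequality of reliability theory [18, Sec. 2.5].

## 2 Preliminaries

All logarithms are natural.

**Label model.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph with $n$ nodes and edge weights $J_e$. For $q\ge2$ and a strength $\beta>0$, the labels $Y\in[q]^{\mathcal V}$ have the law

$$\mu_\beta(y)\propto\exp\Big(\beta\sum_{e=uv\in\mathcal E}J_e\,1_{y_u=y_v}\Big).\tag{1}$$

The model is *homophilic* if all $J_e>0$ and *heterophilic* if all $J_e<0$. On a tree, (1) is the broadcast process that describes neighborhoods in the sparse CSBM. The exact CSBM posterior also involves non-edges and is not a homophilic model of this form.

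**Risk and Bayes risk.** Encode $Y_v$ by the unit vector $Z_v=\sqrt{q/(q-1)}\,(e_{Y_v}-\mathbf 1/q)\in\mathbb R^q$. Let $Z$ be the $n\times q$ matrix with these rows. For $q=2$ we identify both $Y_v$ and $Z_v$ with a sign. The *risk* of a score matrix $F$ is

$$R(F)=\tfrac1n\,\mathbb E\|Z-F\|^2,$$

where the norm is Frobenius. This is the Brier score, scaled so that $R(0)=1$. The *mis-classification error* $\xi(F)$ is the expected fraction of nodes whose highest-scoring class is wrong.

An *observation* $S$ is any random variable defined jointly with $Y$. The posterior mean $M=\mathbb E[Z\mid S]$ minimizes both criteria, and we write $R^*(S)$ and $\xi^*(S)$ for the minima. Every function $F$ of $S$ satisfies

$$R(F)-R^*(S)=\tfrac1n\mathbb E\|F-M\|^2,\qquad \xi(F)-\xi^*(S)\le\sqrt{2\,(R(F)-R^*(S))}.\tag{2}$$

The second relation holds because the conditional excess error at $v$ is at most $\sqrt2\,\|F_v-M_v\|$.

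**Attributes and linear models.** Attributes $X=(X_v)$ are independent given $Y$, and the law of $X_v$ depends only on $Y_v$. They have *noise level* $\sigma^2$ if some node-wise transformation $\psi$ satisfies

$$\mathbb E[\psi(X_v)\mid Y]=Z_v,\qquad \mathbb E\|\psi(X_v)-Z_v\|^2\le\sigma^2 .$$

A *linear model* outputs $W\psi(X)$. The matrix $W\in\mathbb R^{n\times n}$ may depend on the graph and the model parameters, but not on $X$. It uses at most $h$ *hops* if $W_{uv}=0$ whenever $u$ and $v$ are at distance more than $h$. As in [4], linearity refers to the propagation and not to $\psi$.

**Random clusters.** In the homophilic case, define a law on edge sets $\omega\subseteq\mathcal E$ by

$$\phi_\beta(\omega)\propto q^{k(\omega)}\prod_{e\in\omega}(e^{\beta J_e}-1),$$

where $k(\omega)$ counts the connected components, or *clusters*, of $(\mathcal V,\omega)$. Giving the clusters of $\omega\sim\phi_\beta$ independent uniform labels produces $Y\sim\mu_\beta$ [14, Ch. 1]. Let $\theta_L(\beta)$ be the expected fraction of nodes that lie in clusters of size at least $L$.

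## 3 Bayesian Inference and Linearity in Graph Neural Networks

Given the attributes, the labels follow a Potts model with node-dependent fields. On a graph with cycles, the posterior mean has no usable formula. We do not try to compute it. We instead construct one linear operator that nearly reproduces the posterior mean of *every* observation with little information.

Assume homophily. Fix integers $L,t\ge1$ and $\delta\in(0,1]$.

1. Sample $\omega'\sim\phi_{\beta e^{-\delta}}$, so that the homophily is slightly weakened.
2. Split each cluster of size at least $L$ into blocks of sizes in $[L,3L)$. To do so, apply Lemma A.1 to a spanning tree of the cluster, making all choices by a fixed rule.
3. Let $Q(\omega')$ be the orthogonal projection that averages over each block and vanishes on the remaining nodes.

The propagation matrix and the linear model are

$$P=\mathbb E\,Q(\omega'),\qquad W=I-(I-P)^t.\tag{3}$$

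Equivalently, start from $F=0$ and apply the residual layer $F\leftarrow F+P(\psi(X)-F)$ a total of $t$ times. This uses at most $3Lt$ hops.

**Proposition 1 (Linear Propagation against an Arbitrary Observation).** *Consider any homophilic model, any $\beta>0$, and attributes with noise level $\sigma^2$. For every observation $S$, the model (3) satisfies*

$$R(W\psi(X))\le R^*(S)+\frac1t+\frac{t\sigma^2}{L}+\frac{44L}{\delta}\cdot\frac{I(S;Y)}{n}+4\big[\theta_L(\beta)-\theta_L(\beta e^{-\delta})\big].$$

The proof is in Appendix B, and its idea is as follows. An observation with little information cannot determine the labels of the many small clusters. It can only help on large ones. It also cannot learn much about where the large clusters break: they contain almost all the blocks of a sample $\omega'$ that is *independent of $S$*. Averaging over blocks chosen in advance therefore captures what $S$ reveals.

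To apply Proposition 1 we compare noise levels with information. The following examples use $I(X;Y)\le\sum_vI(X_v;Y_v)$.

**Example 1 (Gaussian Attributes).** Let $X_v=Z_v+\gamma^{-1/2}g_v$, where $g_v$ is standard Gaussian in $\mathbf 1^\perp\subset\mathbb R^q$. We call $\gamma$ the signal-to-noise ratio (SNR). With $\psi$ the identity, $\sigma^2=(q-1)/\gamma$ and $I(X;Y)\le n\gamma/2$.

**Example 2 (Revealed Labels).** Reveal each label independently with probability $\rho$. Let $\psi(X_v)=Z_v/\rho$ at revealed nodes and $0$ elsewhere. We may take $\sigma^2=1/\rho$. In the other direction, the transcript $S$ of any $k$ adaptive label queries has $I(S;Y)\le k\log q$.

**Example 3 (Arbitrary Attributes, Two Classes).** Let $m(X_v)=\mathbb E[Y_v\mid X_v]$ and $\kappa=\mathbb E\,m(X_v)^2>0$. Then $\mathbb E[m(X_v)\mid Y_v]=\kappa Y_v$, so $\psi=m/\kappa$ gives $\sigma^2=1/\kappa$. Bounding relative entropy by $\chi^2$-divergence gives $I(X;Y)\le n\kappa$.

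## 4 Main Results on Linear Propagation

Theorems 1–3 make only the following assumption. They place no condition on degrees, cycles, expansion or the size of the weights.

**Assumption 1 (Homophily).** *All weights $J_e$ are positive.*

We begin with the coupling inequality behind Proposition 1. A positive law $\phi$ on the subsets of a finite set is *log-supermodular* if $\phi(a\cup b)\phi(a\cap b)\ge\phi(a)\phi(b)$ for all $a,b$.

**Lemma 1.** *Let $\phi$ be log-supermodular, and let $\phi'(\omega)\propto\phi(\omega)\exp(-\sum_{e\in\omega}\delta_e)$ with all $\delta_e\ge\delta>0$. For every law $\nu$ there is a coupling of $\omega\sim\nu$ and $\omega'\sim\phi'$ such that*

$$\mathbb E\,|\omega'\setminus\omega|\le \mathrm{KL}(\nu\,\|\,\phi)/\delta .$$

The bound does not involve the number of edges, and it requires no decay of correlations. This is why our results are uniform over graphs.

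We measure a set $\mathcal B$ of homophily strengths by its logarithmic length $\ell(\mathcal B)=\int_{\mathcal B}d\beta/\beta$.

**Theorem 1 (Non-linearity Is Worth a Constant Factor).** *Suppose Assumption 1 holds. Let $\varepsilon,\eta\in(0,1]$ and $\sigma^2>0$, and put $K=10^5/(\varepsilon^4\eta)$. There is a set $\mathcal B\subset(0,\infty)$ with $\ell(\mathcal B)\le\eta$ such that, for every $\beta\notin\mathcal B$, some linear model $W$ with at most $315\,\sigma^2/\varepsilon^3$ hops satisfies*

$$R(W\psi(X))\le R^*(S)+\varepsilon .$$

*This holds simultaneously for all attributes $X$ with noise level $\sigma^2$ and all observations $S$ with $I(S;Y)\le n/(K\sigma^2)$.*

The bound on $\ell(\mathcal B)$ covers the whole half-line, whose logarithmic length is infinite. In the three examples, Theorem 1 gives the following comparisons, each up to $\varepsilon$ in risk.

- Linear propagation at SNR $qK\gamma$ matches every classifier at SNR $\gamma$.
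- Linear propagation from $Kk\log q$ random labels, in expectation, matches every active learner with $k$ queries.
- For two classes, linear propagation of any attributes of strength $K\kappa$ matches every classifier that uses any attributes of strength $\kappa$.

The same $W$ works for all attribute distributions with a given noise level. A shift in those distributions therefore only requires changing $\psi$.

Some increase in signal is unavoidable. On a connected graph with $q=2$, $\beta\to\infty$ and $\gamma=1/n$, the task is to estimate one sign at SNR $1$. The best linear risk is then $1/2$, and the Bayes risk is strictly smaller. Our next result says that such scales are rare.

For the rest of this section we use Gaussian attributes. Let $R^*(\gamma)$ and $R^l(\gamma)$ be the Bayes risk and the best linear risk at SNR $\gamma$, and define $\xi^*(\gamma)$ and $\xi^l(\gamma)$ likewise. A *window* is an interval $[\beta_0,\beta_0e^w]$ with $0<w\le1$. A bar denotes the average over the window with $\log\beta$ uniform.

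**Theorem 2 (Benefit of Non-linearity with Equal Attributes).** *For $T\ge1$ and $\gamma_0>0$, let*

$$\Delta=\frac1T\int_{\gamma_0}^{\gamma_0e^T}\big(\bar R^l(\gamma)-\bar R^*(\gamma)\big)\frac{d\gamma}{\gamma}.$$

- ***I. Upper Bound:*** *Under Assumption 1, for every graph, window and $\gamma_0$,*
$$\Delta\le\frac{14+\log(qT^5/w)}{T}.$$
*The corresponding average of $\xi^l-\xi^*$ is at most $\sqrt{2\Delta}$.*
- ***II. Sharpness:*** *There is $c>0$ such that, for all large $T$, some binary tree with $q=2$, some window with $w=1/T$ and some $\gamma_0$ have $\Delta\ge c\log T/T$.*

By (2), a small gap means that the best linear model approximates the Bayes posterior itself. Both risks are also monotone in $\gamma$. Hence, along any sequence of graphs on which $\bar R^l$ and $\bar R^*$ converge, their limits agree as $\gamma\to0$. This is the counterpart, for all graphs and all depths, of the limited-information case of [4, Thm. 2].

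**Theorem 3 (Recovery Thresholds).** *Fix $q$ and a window. Take any sequence of graphs satisfying Assumption 1 and any SNRs $\gamma_n$.*

- ***I. Weak Recovery:*** *$\bar R^*(\gamma_n)\to1$ if and only if $\bar R^l(\gamma_n)\to1$.*
- ***II. Almost Exact Recovery:*** *The following are equivalent.*
  - *(a) $\bar R^*(\gamma_n)\to0$.*
  - *(b) $\bar R^l(\gamma_n)\to0$.*
  - *(c) $\theta_{A/\gamma_n}(\beta)\to1$ for every $A>0$ and every $\beta>\beta_0$.*

Part II also locates the threshold on every graph. Almost all labels can be recovered exactly when a typical node lies in a cluster much larger than $1/\gamma$.

Finally, we show that Assumption 1 cannot be dropped.

**Theorem 4 (Heterophily).** *For infinitely many $n$ there is a two-class heterophilic model on $n$ nodes such that, for every $\beta\ge n$, the following hold.*

- ***I. Bayes Classifier:*** *$R^*(\gamma)\le12/n$ whenever $\gamma\ge16\log n/n$.*
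- ***II. Linear Models:*** *$R^l(\gamma)\ge1-5\gamma\log^2n$ and $\xi^l(\gamma)\ge\frac12-\frac12\sqrt{5\gamma}\,\log n$ for every $\gamma$.*

Here a linear model of any depth needs $\Omega(n/\log^3n)$ times the SNR that suffices for near-perfect recovery, merely to beat guessing by a constant.

## 5 Conclusion

For Potts labels, homophily alone explains why linear propagation is competitive when individual attributes are weak. The explanation needs neither a random graph nor a shallow competitor. Under heterophily the labels can form an error-correcting code, and non-linearity can then be decisive.

Our results have three limitations. They bound the error averaged over nodes, and not the error at each node. The constants are large, so they say little when one attribute already carries substantial information about its label. Finally, we do not know whether the exceptional set in Theorem 1 is necessary. By Proposition 1, it can only contain strengths at which $\theta_L$ rises steeply.

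## A Preliminaries

### A.1 Random-Cluster Measures

We use the following standard facts [14, Chs. 2–3]. They hold for $q\ge1$ on every finite multigraph with positive weights.

- **(F1)** The law $\phi_\beta$ is log-supermodular. Consequently, increasing functions are non-negatively correlated under $\phi_\beta$, also after the states of some edges are fixed.
- **(F2)** Given the states of any set of other edges, the probability that $e\in\omega$ is non-decreasing in those states and is at most $1-e^{-\beta J_e}$.
- **(F3)** Probabilities of increasing events are non-decreasing in $\beta$. In particular, so is $\theta_L(\beta)$.

### A.2 Splitting a Tree

**Lemma A.1.** *The nodes of a tree with at least $L$ nodes can be partitioned into blocks $B$ with $L\le|B|<3L$. This can be done so that there are edge-disjoint subtrees $T_B\supseteq B$, each with fewer than $3L$ edges.*

*Proof.* Root the tree. While it has at least $3L$ nodes, take a deepest node $x$ whose subtree has more than $L$ nodes. The subtrees of the children of $x$ have at most $L$ nodes each and at least $L$ nodes in total. Hence some union $B$ of them has size in $[L,2L)$. Let $T_B$ be the subtree on $B\cup\{x\}$, and delete $B$. This deletes all edges of $T_B$ and leaves a tree with more than $L$ nodes. When fewer than $3L$ nodes remain, they form the last block. ∎

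## B Proof of Proposition 1

Write $\mathcal I=I(S;Y)$. Realize $(\omega,Y)$ by the cluster construction, with $S$ independent of $\omega$ given $Y$. The chain rule gives

$$I(S;\omega)+I(S;Y\mid\omega)=\mathcal I.\tag{4}$$

**Step 1: a sample independent of $S$.** By convexity, $e^{cx}-1\ge c(e^x-1)$ for $c\ge1$ and $x>0$. Hence $\phi_{\beta e^{-\delta}}$ is a tilt of $\phi_\beta$ as in Lemma 1, with all $\delta_e\ge\delta$.

For each value of $S$, apply Lemma 1 to the conditional law $\nu_S$ of $\omega$. Draw $\omega'$ given $(S,\omega)$ from the resulting coupling. The conditional law of $\omega'$ given $S$ is always $\phi_{\beta e^{-\delta}}$, so $\omega'$ is independent of $S$. Moreover,

$$\mathbb E|\omega'\setminus\omega|\le\mathbb E\,\mathrm{KL}(\nu_S\|\phi_\beta)/\delta=I(S;\omega)/\delta\le\mathcal I/\delta.$$

Call a block $B$ of $\omega'$ *intact* if all edges of $T_B$ belong to $\omega$. An intact block lies in one $\omega$-cluster of size at least $L$, so $Z$ is constant on it. Let $N$ be the number of nodes in blocks that are not intact. The trees $T_B$ are edge-disjoint, so

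$$\mathbb EN\le3L\mathcal I/\delta.\tag{5}$$

**Step 2: the filter nearly preserves the posterior mean.** Put

$$M=\mathbb E[Z\mid S],\qquad b^2=\mathbb E\|(I-P)^tM\|^2,\qquad\Gamma=(I-P)^{2t}M.$$

Since $0\preceq P\preceq I$, we have $\mathbb E\|\Gamma\|^2\le b^2$. Since $\Gamma$ is a function of $S$, we have $b^2=\mathbb E\langle\Gamma,M\rangle=\mathbb E\langle\Gamma,Z\rangle$.

Let $D$ and $D'$ be the diagonal projections onto the nodes that lie in clusters of size at least $L$ in $\omega$ and in $\omega'$, respectively. With $Q=Q(\omega')$, decompose

$$Z=QZ+(D'-Q)Z+(D-D')Z+(I-D)Z.$$

We bound the contribution of each term to $\mathbb E\langle\Gamma,Z\rangle$.

*First term.* The projection $Q$ is independent of $\Gamma$. Therefore

$$\mathbb E\|Q\Gamma\|^2=\mathbb E\langle\Gamma,P\Gamma\rangle\le b^2\max_{0\le x\le1}x(1-x)^{2t}\le\frac{b^2}{4t}.$$

As $\|Z\|^2=n$, Cauchy–Schwarz gives $\mathbb E\langle\Gamma,QZ\rangle=\mathbb E\langle Q\Gamma,Z\rangle\le b\sqrt{n/(4t)}$.

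*Second term.* The matrix $(D'-Q)Z$ vanishes on intact blocks and outside the blocks. On any other block $B$, its squared norm is at most $|B|$. By (5), the contribution is at most $b\sqrt{3L\mathcal I/\delta}$.

*Third term.* We have

$$\|(D-D')Z\|^2=\operatorname{tr}D-\operatorname{tr}D'+2\,\#\{v:D'_{vv}=1,\ D_{vv}=0\}.$$

Every node in the last set lies in a block that is not intact. Put $\tau=\theta_L(\beta)-\theta_L(\beta e^{-\delta})$. By (5), the contribution is at most $b\sqrt{n\tau+6L\mathcal I/\delta}$.

*Fourth term.* Both $\Gamma$ and $D$ are functions of $(S,\omega)$, so we may replace $Z$ by $\mathbb E[Z\mid S,\omega]$. Let $\pi_C$ be the law of the label of a cluster $C$ given $(S,\omega)$, and let $\mathsf u$ be the uniform law on $[q]$. For $v\in C$,

$$\|\mathbb E[Z_v\mid S,\omega]\|^2=\tfrac q{q-1}\|\pi_C-\mathsf u\|_2^2\le\|\pi_C-\mathsf u\|_1^2\le2\,\mathrm{KL}(\pi_C\|\mathsf u).$$

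Here we used $\|x\|_2^2\le\|x\|_1^2/2$ for vectors that sum to zero, followed by Pinsker's inequality.

Given $\omega$ alone, the cluster labels are independent and uniform. Subadditivity of entropy and (4) therefore give

$$\mathbb E\sum_C\mathrm{KL}(\pi_C\|\mathsf u)\le I(S;Y\mid\omega)\le\mathcal I.$$

Only clusters with fewer than $L$ nodes enter this term, so its contribution is at most $b\sqrt{2L\mathcal I}$.

Add the four bounds, divide by $b$ if $b>0$, and square. Using $(\sum_{i=1}^4a_i)^2\le4\sum_i a_i^2$ and $\delta\le1$, we obtain

$$\frac{b^2}n\le\frac1t+\frac{44L\mathcal I}{\delta n}+4\tau.\tag{6}$$

**Step 3: the risk.** Given $Y$, the rows of $\psi(X)-Z$ are independent and centered. Hence

$$nR(W\psi(X))\le\mathbb E\|(I-P)^tZ\|^2+\sigma^2\operatorname{tr}W^2.$$

Since $\mathbb E[Z-M\mid S]=0$, the first term equals $\mathbb E\|(I-P)^t(Z-M)\|^2+b^2$. This is at most $nR^*(S)+b^2$.

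There are at most $n/L$ blocks, so $\operatorname{tr}P\le n/L$. Thus $\operatorname{tr}W^2\le\operatorname{tr}W\le t\operatorname{tr}P\le tn/L$. Together with (6), this proves the proposition. ∎

## C Proof of Lemma 1

Identify subsets with vectors in $\{0,1\}^m$. Let $\Lambda_1,\dots,\Lambda_m$ be independent standard logistic variables. The upper tail of probability $p$ has partial expectation

$$\int_{1-p}^1\log\frac u{1-u}\,du=-p\log p-(1-p)\log(1-p).\tag{7}$$

No other event of probability $p$ has a larger partial expectation.

Call a random vector $x\in\{0,1\}^m$ *adapted* if each $x_i$ is a function of $\Lambda_1,\dots,\Lambda_i$. In that case $\Lambda_i$ is independent of $x_{<i}$, and (7) gives $\mathbb E[\Lambda_ix_i]\le H(x_i\mid x_{<i})$. Summing over $i$ gives

$$\mathbb E\langle\Lambda,x\rangle\le H(x).\tag{8}$$

Every law $\pi$ has an adapted realization $x^\pi$ with equality in (8). To build it, set $x_i=1$ exactly when $\Lambda_i$ lies in its upper tail of probability $\pi(x_i=1\mid x_{<i})$.

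For adapted $x$, define

$$\Psi(x)=\mathbb E[\log\phi(x)+\langle\Lambda,x\rangle],$$

and define $\Psi'$ in the same way from $\phi'$. By (8), $\Psi(x)\le-\mathrm{KL}(\mathrm{law}(x)\|\phi)\le0$. Likewise $\Psi'(x)\le0$.

Take $\omega=x^\nu$ and $\omega'=x^{\phi'}$. Then

$$\Psi(\omega)=-\mathrm{KL}(\nu\|\phi),\qquad\Psi'(\omega')=0.$$

The sets $\omega\cup\omega'$ and $\omega\cap\omega'$ are also adapted. In particular, $\Psi'(\omega')\ge\Psi'(\omega\cap\omega')$. Up to an additive constant, $\Psi'(x)$ equals $\Psi(x)-\mathbb E\sum_e\delta_ex_e$. It follows that

$$\delta\,\mathbb E|\omega'\setminus\omega|\le\Psi(\omega')-\Psi(\omega\cap\omega').$$

For each $\Lambda$, the function $\log\phi(x)+\langle\Lambda,x\rangle$ is supermodular in $x$. The right side is therefore at most

$$\Psi(\omega\cup\omega')-\Psi(\omega)\le\mathrm{KL}(\nu\|\phi).\qquad∎$$

## D Proof of Theorem 1

If $\sigma^2\le\varepsilon$, take $W=I$ and $\mathcal B=\emptyset$. Otherwise use (3) with

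$$t=\lceil4/\varepsilon\rceil\le5/\varepsilon,\qquad L=\lceil20\sigma^2/\varepsilon^2\rceil\le21\sigma^2/\varepsilon^2,\qquad\delta=\varepsilon\eta/16.$$

The number of hops is at most $3Lt\le315\sigma^2/\varepsilon^3$.

By (F3), the function $\tau(\beta)=\theta_L(\beta)-\theta_L(\beta e^{-\delta})$ is non-negative. Since $0\le\theta_L\le1$, telescoping gives $\int_0^\infty\tau(\beta)\,d\beta/\beta\le\delta$. Hence the set $\mathcal B=\{\beta:\tau(\beta)>\varepsilon/16\}$ has $\ell(\mathcal B)\le\eta$.

For $\beta\notin\mathcal B$, each of $1/t$, $t\sigma^2/L$ and $4\tau(\beta)$ is at most $\varepsilon/4$. The remaining error term in Proposition 1 is at most

$$44\cdot\frac{21\sigma^2}{\varepsilon^2}\cdot\frac{16}{\varepsilon\eta}\cdot\frac{\varepsilon^4\eta}{10^5\sigma^2}<\frac\varepsilon4.\qquad∎$$

## E Proof of Theorem 2

**Part I.** Apply Theorem 1 with $\eta=\varepsilon w$. Let $X$ have SNR $\gamma$, and let $S$ be Gaussian attributes with SNR $\gamma/A_\varepsilon$, where $A_\varepsilon=10^5q/(\varepsilon^5w)$. The information condition holds by Example 1. The exceptional set occupies at most a fraction $\varepsilon$ of the window, and $R^l\le1$ on it. Thus

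$$\bar R^l(\gamma)\le\bar R^*(\gamma/A_\varepsilon)+2\varepsilon\qquad\text{for all }\gamma>0.\tag{9}$$

Since $0\le\bar R^*\le1$, the integral of $\bar R^*(\gamma/A_\varepsilon)-\bar R^*(\gamma)$ against $d\gamma/\gamma$ over any interval is at most $\log A_\varepsilon$. Hence $\Delta\le2\varepsilon+(\log A_\varepsilon)/T$. Taking $\varepsilon=1/T$ gives the stated bound. The claim for $\xi$ follows from (2) and Jensen's inequality.

**Part II.** Take the complete binary tree of height $r=\lceil2T\rceil$, with $J_e=1$, $\beta_0=\log r$ and $\gamma_0=e^{-T}$. The labels satisfy $\mathbb E[Y_uY_v]=a^{d(u,v)}$, where $d$ is the graph distance and $a=\tanh(\beta/2)$. Throughout the window, $1-a=(2+o(1))/r$. In particular, $a^{2r}$ is bounded away from zero.

For $\gamma\in[e^{-T},1]$, choose integers $j$ and $h$ with

$$\sqrt r\le\gamma2^j<2\sqrt r,\qquad r/2<\gamma2^h\le r.$$

For large $T$ we have $1\le j<h\le r$ and $h-j\ge\frac12\log_2r-2$. Fix a leaf $v$.

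*The Bayes risk at $v$.* Let $x$ be the ancestor of $v$ at height $j$. Let $\hat Y$ be the sign of the mean attribute of the $2^j$ leaves below $x$. Given $Y_x$, the mean label of these leaves has expectation $a^jY_x$. Revealing one level at a time shows that its variance is

$$\sum_{i=1}^j2^{-i}a^{2(j-i)}(1-a^2)=O(1/r).$$

The mean noise is Gaussian with variance at most $r^{-1/2}$. Chebyshev's inequality for the labels and the Gaussian tail bound for the noise give $\mathbb P(\hat Y\ne Y_x)=O(1/r)$. The score $a^j\hat Y$ therefore has risk at most $1-a^{2j}+O(1/r)$ at $v$.

*The linear risk at $v$.* Let $z$ be the ancestor of $v$ at height $h$, and give the linear model $Y_z$ as an extra input. Put $\tilde Y_u=Y_u-a^{d(u,z)}Y_z$. The inputs then span the same space as $Y_z$ together with the variables $\tilde Y_u+\gamma^{-1/2}g_u$. These variables are orthogonal to $Y_z$, and their covariance matrix is at least $I/\gamma$. So the linear risk at $v$ is at least

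$$1-a^{2h}-\gamma\sum_u\big(\mathbb E[\tilde Y_u\tilde Y_v]\big)^2.$$

The covariance $\mathbb E[\tilde Y_u\tilde Y_v]$ vanishes unless the lowest common ancestor of $u$ and $v$ has some height $i<h$. There are $2^i$ such nodes $u$, and for each of them

$$0\le\mathbb E[\tilde Y_u\tilde Y_v]=a^{d(u,v)}\big(1-a^{2(h-i)}\big)\le2(h-i)(1-a).$$

The subtracted sum is thus at most $24\gamma2^h(1-a)^2=O(1/r)$.

The gap at each leaf is therefore at least $a^{2j}-a^{2h}-O(1/r)=\Omega(\log r/r)$, uniformly in $\beta$ and $\gamma$. More than half of the nodes are leaves, and the gap at every other node is non-negative. ∎

## F Proof of Theorem 3

**Part I.** Let $\lambda_i$ be the eigenvalues of $\Sigma=\mathbb E[ZZ^\top]$. Least squares gives

$$1-R^l(\gamma)=\frac1n\sum_i\frac{\lambda_i^2}{\lambda_i+(q-1)/\gamma}.\tag{10}$$

Hence $1-R^l(A\gamma)\le A(1-R^l(\gamma))$ for $A\ge1$. Combining this with (9) gives

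$$1-\bar R^l(\gamma)\le1-\bar R^*(\gamma)\le A_\varepsilon\big(1-\bar R^l(\gamma)\big)+2\varepsilon.$$

Since $\varepsilon$ is arbitrary, Part I follows.

**Part II.** We need an entropy bound, which is proved in Appendix H. For $U\subseteq\mathcal V$, let $k_U(\omega)$ be the number of clusters that meet $U$. Put $f_U(\beta)=-\log\mu_\beta(Y_u=1\text{ for all }u\in U)$.

**Lemma 2.** *We have $0\le f_U(\beta)\le(\log q)\,\mathbb E\,k_U(\omega)$ and $H(Y_U)\le f_U(\beta)-\beta f_U'(\beta)$.*

The implication (b) ⇒ (a) is immediate.

*(a) ⇒ (c).* Let $r_0(s)>0$ be the Bayes risk for one uniform label observed at SNR $s$. It is non-increasing in $s$. If $\omega$ is revealed, a node in cluster $C$ has Bayes risk $r_0(\gamma|C|)$. Hence

$$R^*(\gamma)\ge r_0(A)\big(1-\theta_{A/\gamma}(\beta)\big).$$

So $\theta_{A/\gamma_n}\to1$ on average over the window. By (F3), it converges to $1$ at each $\beta>\beta_0$.

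*(c) ⇒ (b).* By passing to subsequences, we may assume that either $\gamma_n\to\infty$ or $\gamma_n\le\gamma_{\max}$ for a constant $\gamma_{\max}$. In the first case $W=I$ suffices.

In the second case, let $U$ contain each node independently with probability $\rho=\gamma_n/\gamma_{\max}$, and let $S=(U,Y_U)$. Write

$$\mathcal I(\beta)=I(S;Y)=\mathbb E_UH(Y_U),\qquad f(\beta)=\mathbb E_Uf_U(\beta).$$

Both functions are at most $\rho n\log q$.

Counting small and large clusters separately gives $\mathbb Ek_U\le\rho n(1-\theta_L(\beta))+n/L$. Take $L=A/\rho$ with $A$ arbitrarily large. By (c) and Lemma 2, $f(\beta)=o(\rho n)$ for each $\beta>\beta_0$. For any $\beta_1$ in the interior of the window, Lemma 2 and dominated convergence now give

$$\int_{\beta_1}^{\beta_0e^w}\mathcal I(\beta)\frac{d\beta}\beta\le\int_{\beta_1}^{\beta_0e^w}f(\beta)\frac{d\beta}\beta+f(\beta_1)=o(\rho n).$$

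Letting $\beta_1\downarrow\beta_0$ shows that $\bar{\mathcal I}=o(\rho n)$.

A node with posterior $\pi$ has conditional risk $\frac q{q-1}(1-\|\pi\|_2^2)\le2H(\pi)$. The chain rule gives

$$\mathcal I\ge\mathbb E_U\sum_{v\in U}H(Y_v\mid Y_{U\setminus\{v\}})\ge\rho\sum_vH(Y_v\mid S).$$

Therefore $\bar R^*(S)\le2\bar{\mathcal I}/(\rho n)\to0$.

Finally, $\sigma^2\rho=(q-1)/\gamma_{\max}$ is constant, so $\sigma^2\bar{\mathcal I}/n\to0$. Fix $\varepsilon$ and put $\eta=\varepsilon w$. By Markov's inequality, $S$ meets the information condition of Theorem 1 on all but a vanishing fraction of the window. Thus $\limsup_n\bar R^l(\gamma_n)\le2\varepsilon$ for every $\varepsilon$. ∎

## G Proof of Theorem 4

We encode a Hadamard code by repulsive edges. Fix $r\ge2$ and create one *main* node for each $A\subseteq[r]$. There are $N=2^r$ of them. For each $A$ with $|A|\ge2$, choose distinct $i,j\in A$ and add an auxiliary node $A^*$. Then $N\le n\le2N$. For $y\in\{\pm1\}^n$, define

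$$\mathcal H(y)=\sum_{|A|\ge2}\big(y_A+y_{A\setminus\{i\}}+y_{A\setminus\{j\}}+y_{A\setminus\{i,j\}}+2y_{A^*}\big)^2.$$

All cross terms have positive coefficients. Hence the law proportional to $e^{-\beta\mathcal H}$ has the form (1) with all $J_e<0$.

A summand vanishes exactly when its four main labels have product $-1$ and $y_{A^*}$ is minus half their sum. By induction on $|A|$, the zeros of $\mathcal H$ are indexed by $(s_0,\dots,s_r)\in\{\pm1\}^{r+1}$, with

$$y_A=c_A\,s_0\prod_{i\in A}s_i$$

for fixed signs $c_A$. Distinct zeros differ on at least $N/2$ main nodes. Every other labeling has $\mathcal H\ge4$. For $\beta\ge n$, these other labelings have total probability at most $2^ne^{-4\beta}\le e^{-3n}$.

**Part I.** Output the zero of $\mathcal H$ nearest to $X$. By a union bound, the probability that it differs from $Y$ is at most $2Ne^{-\gamma N/4}+e^{-3n}\le3/n$. The risk is at most four times this probability.

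**Part II.** Under the uniform law on the zeros of $\mathcal H$, the main labels are orthonormal. The auxiliary labels are obtained from them by a matrix with absolute row sums $2$ and absolute column sums at most $\frac12\big(1+r+\binom r2\big)$. The squared operator norm of this matrix is at most the product of these two numbers. Allowing for the other labelings, we get

$$\|\Sigma\|_{\mathrm{op}}\le2+r+\tbinom r2+ne^{-3n}\le2r^2\le5\log^2n.$$

Since $\operatorname{tr}\Sigma=n$, equation (10) gives $1-R^l(\gamma)\le\gamma\|\Sigma\|_{\mathrm{op}}$.

For the mis-classification error, let $a$ be a unit vector and let $\Phi$ be the standard Gaussian distribution function. Then

$$\mathbb E\big[Y_v\,\mathrm{sgn}\langle a,X\rangle\big]\le\mathbb E\big|2\Phi(\sqrt\gamma\,\langle a,Y\rangle)-1\big|\le\sqrt\gamma\;\mathbb E|\langle a,Y\rangle|\le\sqrt{\gamma\|\Sigma\|_{\mathrm{op}}}.$$

This proves the claimed bound at every node whose row of $W$ is non-zero. A zero row has error $1/2$. ∎

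## H Additional Lemma Proofs

**Proof of Lemma 2.** The case $U=\emptyset$ is trivial. Otherwise, for $y\in[q]^U$, let $\mathcal A_y$ be the event that no cluster contains two nodes of $U$ with different $y$-values. This event is decreasing and non-empty. The cluster construction gives

$$p_\beta(y):=\mu_\beta(Y_U=y)=\mathbb E\big[q^{-k_U(\omega)}1_{\mathcal A_y}\big].$$

Taking $y$ constant and applying Jensen's inequality proves the first claim.

Let $\tilde\phi\propto q^{-k_U}\phi_\beta$. This is the random-cluster measure of the multigraph in which $U$ is merged into one node, and

$$p_\beta(y)=e^{-f_U(\beta)}\,\tilde\phi(\mathcal A_y).\tag{11}$$

We claim that every non-empty decreasing event $\mathcal A$ satisfies

$$-\log\tilde\phi(\mathcal A)\le-\beta\,\partial_\beta\log\tilde\phi(\mathcal A).\tag{12}$$

Let $\nu=\tilde\phi(\cdot\mid\mathcal A)$ and $c_e=\beta J_e/(1-e^{-\beta J_e})$. Differentiating the weights shows that the right side of (12) equals

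$$\sum_ec_e\big[\tilde\phi(e\in\omega)-\nu(e\in\omega)\big].$$

Order the edges. Let $a_e$ and $b_e$ be the probabilities that $e\in\omega$ given the earlier edges, under $\nu$ and $\tilde\phi$ respectively. By (F1) and (F2), $a_e\le b_e\le1-e^{-\beta J_e}$. Binary relative entropy is convex in its first argument, and $-\log(1-b)/b$ is increasing in $b$. Hence

$$\mathrm{kl}(a_e\|b_e)\le\Big(1-\frac{a_e}{b_e}\Big)\log\frac1{1-b_e}\le c_e(b_e-a_e).$$

The function $b_e$ is increasing and $\mathcal A$ is decreasing, so (F1) gives $\mathbb E_\nu b_e\le\tilde\phi(e\in\omega)$. Also $\mathbb E_\nu a_e=\nu(e\in\omega)$. By the chain rule,

$$-\log\tilde\phi(\mathcal A)=\mathrm{KL}(\nu\|\tilde\phi)=\sum_e\mathbb E_\nu\,\mathrm{kl}(a_e\|b_e),$$

and (12) follows.

Substituting (11) into (12) gives

$$-\log p_\beta(y)\le f_U(\beta)-\beta f_U'(\beta)-\beta\,\partial_\beta\log p_\beta(y).$$

Average this over $y\sim p_\beta$. The left side becomes $H(Y_U)$, and the last term has mean zero. ∎
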